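# A short proof of the asymptotic optimality of model averaging for divergent-dimensional Poisson regressions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zou, Wang, Zhang and Zou (2022) average Poisson regressions with weights chosen by an unbiased estimator of the Kullback-Leibler (KL) risk. Their main theorem says that these weights asymptotically attain the smallest KL loss, given moment and local curvature conditions and sufficiently misspecified candidate models. This paper proves that theorem from an algebraic identity, a deterministic convexity lemma and one variance calculation. The assumptions are implied by the original ones. If the full model is a candidate, the growth condition no longer involves the number of models. The same tools recover their consistency theorem, which assumes a correct candidate model, a well-conditioned design and bounded linear predictors.

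**JEL Classification:** C13, C25, C52

**Keywords:** Asymptotic optimality; Convexity; Divergent dimension; Model averaging; Poisson regression

## 1 Introduction

Counts such as patents or citations are commonly predicted by Poisson regression, and the analyst seldom knows which covariates belong in the model. Model averaging responds by fitting many specifications and combining them. The usual justification of a weighting rule is asymptotic optimality: its loss, divided by the loss of the best infeasible weights, tends to one.

Zou, Wang, Zhang and Zou (2022), henceforth ZWZZ, establish this property for Poisson regressions in which both the number of covariates $p$ and the number of models $S$ may diverge. Their proof uses four probabilistic lemmas: two on score-type sums, one on the maximum likelihood (ML) estimators, and one on the estimators refitted after a count is lowered by one. These lemmas yield two uniform approximations over the weight set, and an argument of Wan et al. (2010) converts the approximations into optimality.

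This paper gives a shorter proof, under regularity and misspecification conditions implied by theirs (Conditions 1–5 below). It rests on three observations.

1. The criterion and the KL loss differ by an affine function of the weights. The excess loss is therefore bounded directly by a maximum over single models.
2. Every ML estimator and every refit minimizes the same convex function, tilted by a linear term. The size of the tilt is controlled by one random vector common to all models, so one deterministic lemma handles all the fits.
3. The best attainable loss needs only a lower bound, and the tangent line of the exponential function supplies it.

No external result is used beyond elementary calculus and the inequalities of Cauchy-Schwarz, Jensen and Markov.

Two strands of the literature are related. The first proves optimality of model averaging, for generalized linear models (Zhang et al., 2016; Ando and Li, 2017), for cross-validation with a general loss (Yu et al., 2024), and for Lasso-type fits (Yu et al., 2026). These papers treat other criteria, and we know of no proof of the theorem of ZWZZ besides their own.

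The second strand supplies our tools. Rigollet (2012) obtains oracle inequalities for a fixed dictionary from the fact that log-likelihood and KL loss differ by a term linear in the weights. Our first observation carries this over to estimated models and to the refitting penalty. Locating the minimizer of a convex function by inspecting a sphere is classical (Hjort and Pollard, 1993), and ZWZZ use this device twice. Kuchibhotla (2018) develops deterministic bounds for M-estimators that hold simultaneously over submodels and subsamples. Finally, we keep three steps from ZWZZ: the cancellation of the exponential terms between criterion and loss, the use of Jensen's inequality for the averaged rates and, for consistency, the comparison with a correct model. Our contribution is to arrange these ingredients so that their four lemmas and the reduction of Wan et al. (2010) are not needed.

Section 2 describes the estimator and states the identity. Section 3 gives the conditions and the theorems, and Section 4 concludes. The Appendix contains all proofs.

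## 2 Model setup and estimation

### 2.1 Averaging estimates

Let $y_1,\dots,y_n$ be independent Poisson variables with arbitrary means $\mu_i>0$. Let $\mathbf X$ be a nonrandom $n\times p$ matrix with rows $\mathbf x_i^{\mathrm T}$, and write $\boldsymbol\varepsilon=\mathbf y-\boldsymbol\mu$. All of these may depend on $n$.

Model $s\in\{1,\dots,S\}$ uses $p_s$ of the covariates, which form the subvector $\mathbf x_{(s),i}$ of $\mathbf x_i$. Its parameter space $\mathcal V_s\subset\mathbb R^p$ consists of the vectors that vanish in the other coordinates. We delete any covariate that no model uses. This changes neither the estimator nor its loss, and can only lower $p$.

The KL loss of a coefficient vector is the convex function

$$
K(\boldsymbol\beta)=\sum_{i=1}^n\left\{\exp(\mathbf x_i^{\mathrm T}\boldsymbol\beta)-\mu_i\mathbf x_i^{\mathrm T}\boldsymbol\beta+\mu_i\log\mu_i-\mu_i\right\}.
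$$

Up to an additive constant, the negative log-likelihood at a data vector $\mathbf z$ is

$$
L_{\mathbf z}(\boldsymbol\beta)=K(\boldsymbol\beta)-(\mathbf z-\boldsymbol\mu)^{\mathrm T}\mathbf X\boldsymbol\beta. \tag{1}
$$

Minimizing $L_{\mathbf z}$ over $\mathcal V_s$ defines

- the quasi-true parameter $\boldsymbol\beta_s^*$, when $\mathbf z=\boldsymbol\mu$;
- the ML estimator $\widehat{\boldsymbol\beta}_s$, when $\mathbf z=\mathbf y$;
- the refit $\widehat{\boldsymbol\beta}_s^{(i)}$, when $\mathbf z=\mathbf y-\mathbf e_i$, where $\mathbf e_i$ is the $i$th unit vector.

If $y_i=0$, the refit plays no role and we set $\widehat{\boldsymbol\beta}_s^{(i)}=\widehat{\boldsymbol\beta}_s$.

For $\mathbf w$ in $\mathcal W_n=\{\mathbf w\in[0,1]^S:\sum_s w_s=1\}$, put $\widehat{\boldsymbol\beta}(\mathbf w)=\sum_s w_s\widehat{\boldsymbol\beta}_s$, and define $\widehat{\boldsymbol\beta}^{(i)}(\mathbf w)$ and $\boldsymbol\beta^*(\mathbf w)$ in the same way. Let

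$$
\mathrm{KL}(\mathbf w)=K\{\widehat{\boldsymbol\beta}(\mathbf w)\},\qquad \xi_n=\inf_{\mathbf w\in\mathcal W_n}K\{\boldsymbol\beta^*(\mathbf w)\}.
$$

### 2.2 Weight choice criterion

Apart from terms free of $\mathbf w$, the criterion in equations (6) and (8) of ZWZZ is

$$
\mathcal C(\mathbf w)=\sum_{i=1}^n\left[\exp\{\mathbf x_i^{\mathrm T}\widehat{\boldsymbol\beta}(\mathbf w)\}-y_i\mathbf x_i^{\mathrm T}\widehat{\boldsymbol\beta}^{(i)}(\mathbf w)\right]. \tag{2}
$$

Let $\widehat{\mathbf w}$ be any minimizer of $\mathcal C$ over $\mathcal W_n$. If some fit does not exist, the estimators may be defined arbitrarily; under the conditions of either theorem below, this event has probability tending to zero. ZWZZ motivate (2) by its unbiasedness for the KL risk. We use a different property.

**Lemma 1** *Suppose the fits exist, and put $k_s=\sum_i y_i\mathbf x_i^{\mathrm T}(\widehat{\boldsymbol\beta}_s-\widehat{\boldsymbol\beta}_s^{(i)})$. Then, for some $c$ free of $\mathbf w$,*

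$$
\mathcal C(\mathbf w)=L_{\mathbf y}\{\widehat{\boldsymbol\beta}(\mathbf w)\}+\sum_{s=1}^S w_sk_s+c. \tag{3}
$$

*Consequently,*

$$
\mathrm{KL}(\widehat{\mathbf w})-\inf_{\mathbf w\in\mathcal W_n}\mathrm{KL}(\mathbf w)\le 2\max_{s}\left|k_s-\boldsymbol\varepsilon^{\mathrm T}\mathbf X\widehat{\boldsymbol\beta}_s\right|. \tag{4}
$$

The proof is in Appendix A.1.

ZWZZ describe their penalty as nonlinear in the weights. Identity (3) shows that it is linear, with data-dependent coefficients $k_s$, because the averaging takes place on the logarithmic scale.

## 3 Asymptotic properties

We treat misspecified candidate models first, and then the case in which one of them is correct. Limits are taken as $n\to\infty$, and all constants are positive and independent of $n$.

### 3.1 Asymptotic optimality

**Condition 1** *For each $s$, the function $K$ has a minimizer $\boldsymbol\beta_s^*$ over $\mathcal V_s$.*

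**Condition 2** $\|\boldsymbol\mu\|^2\le C_2n$.

**Condition 3** *For all $s$ and $i$,*

$$
\|\mathbf x_{(s),i}\|\le C_3\sqrt{p_s},\qquad \sum_{j=1}^n\exp(\mathbf x_j^{\mathrm T}\boldsymbol\beta_s^*)\le C_4n,\qquad \|\boldsymbol\beta_s^*\|\le C_5\sqrt{p_s}.
$$

**Condition 4** *There are constants $\rho$ and $C_{\min}$ such that, for all $s$ and all $\boldsymbol\beta\in\mathcal V_s$ with $\|\boldsymbol\beta-\boldsymbol\beta_s^*\|\le\rho$, the matrix*

$$
I_{(s)}(\boldsymbol\beta)=\frac1n\sum_{i=1}^n\exp(\mathbf x_i^{\mathrm T}\boldsymbol\beta)\,\mathbf x_{(s),i}\mathbf x_{(s),i}^{\mathrm T}
$$

*has smallest eigenvalue at least $C_{\min}$.*

Each of these is part of the condition with the same number in ZWZZ. By convexity, Condition 1 is equivalent to the solvability of their equation (10). We do not need their lower bound on $\|\boldsymbol\mu\|$, their upper eigenvalue bound, or their assumption that the ML estimators exist.

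**Condition 5** *With $B_n=\max_i\|\mathbf x_i\|$, we have $B_n^2/n\to0$ and $B_n^2pn/\xi_n^2\to0$.*

ZWZZ assume $Sp/n\to0$ and $Sp^2n/\xi_n^2\to0$. These imply Condition 5: every covariate belongs to some model, so Condition 3 gives

$$
B_n^2\le\max_i\sum_{s=1}^S\|\mathbf x_{(s),i}\|^2\le C_3^2Sp. \tag{5}
$$

The next result therefore contains their Theorem 1.

**Theorem 1** *Under Conditions 1–5,*

$$
\frac{\mathrm{KL}(\widehat{\mathbf w})}{\inf_{\mathbf w\in\mathcal W_n}\mathrm{KL}(\mathbf w)}=1+O_P\!\left(\frac{B_n\sqrt{pn}}{\xi_n}\right).
$$

*In particular, the ratio tends to one in probability.*

The proof is in Appendix A.2.

If the full model is a candidate, then $B_n^2\le C_3^2p$, and Condition 5 holds as soon as $p/n\to0$ and $p^2n/\xi_n^2\to0$, whatever the value of $S$. Conditions 1, 3 and 4 must still hold uniformly over the models.

The Poisson law enters the proof only through two moments. Theorem 1 thus remains true, with the same function $K$, for uncorrelated counts with means $\mu_i$ and $\sum_i\mathrm{Var}(y_i)=O(n)$.

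### 3.2 Consistency of the averaged coefficients

Now suppose that $\mu_i=\exp(\mathbf x_i^{\mathrm T}\boldsymbol\beta_{\mathrm{true}})$ for all $i$. Model $s$ is called correct if $\boldsymbol\beta_{\mathrm{true}}\in\mathcal V_s$.

**Condition 6** *The smallest eigenvalue of $\mathbf X^{\mathrm T}\mathbf X/n$ is at least $c_0$. Moreover, $|\mathbf x_i^{\mathrm T}\boldsymbol\beta_s^*|\le C_6$ and $|\mathbf x_i^{\mathrm T}\boldsymbol\beta_{\mathrm{true}}|\le C_6$ for all $s$ and $i$.*

**Condition 7** $B_n^2p/n\to0$.

Condition 6 is that of ZWZZ, and it survives the deletion of unused covariates. By (5), Condition 7 follows from their requirement $Sp^2/n\to0$. The next result therefore contains their Theorem 2.

**Theorem 2** *Under Conditions 1–4, 6 and 7, if some candidate model is correct, then*

$$
\|\widehat{\boldsymbol\beta}(\widehat{\mathbf w})-\boldsymbol\beta_{\mathrm{true}}\|=O_P(\sqrt{p/n}).
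$$

The proof is in Appendix A.3.

## 4 Conclusion

Under Conditions 1–5, the optimality theorem of ZWZZ follows from the linearity of their penalty and the stability of a convex minimizer under a linear tilt. The same two facts give their consistency theorem. Condition 5 still requires $\xi_n$ to dominate $B_n\sqrt{pn}$, and we make no claim that this threshold is sharp.

## Appendix

Sections A.1 and A.2 form the complete proof of Theorem 1. Section A.3 treats Theorem 2.

### A.1 Lemmas

**Proof of Lemma 1.** Adding and subtracting $\mathbf y^{\mathrm T}\mathbf X\widehat{\boldsymbol\beta}(\mathbf w)$ in (2) gives (3). Put $D_s=k_s-\boldsymbol\varepsilon^{\mathrm T}\mathbf X\widehat{\boldsymbol\beta}_s$. By (1), identity (3) reads $\mathcal C(\mathbf w)=\mathrm{KL}(\mathbf w)+\sum_sw_sD_s+c$. For every $\mathbf w\in\mathcal W_n$, the inequality $\mathcal C(\widehat{\mathbf w})\le\mathcal C(\mathbf w)$ then yields

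$$
\mathrm{KL}(\widehat{\mathbf w})-\mathrm{KL}(\mathbf w)\le\sum_s(w_s-\widehat w_s)D_s\le2\max_s|D_s|. \qquad\square
$$

**Lemma 2** *Assume Conditions 1 and 4, and let $\mathbf z\in\mathbb R^n$ and $r$ satisfy*

$$
\frac{2\|\mathbf X^{\mathrm T}(\mathbf z-\boldsymbol\mu)\|}{nC_{\min}}\le r<\rho.
$$

*Then, for every $s$, the function $L_{\mathbf z}$ has a unique minimizer over $\mathcal V_s$, and it lies within distance $r$ of $\boldsymbol\beta_s^*$.*

**Proof of Lemma 2.** The restriction of $K$ to $\mathcal V_s$ has zero gradient at $\boldsymbol\beta_s^*$, and its Hessian is $nI_{(s)}$. For $\mathbf v\in\mathcal V_s$ with $r<\|\mathbf v\|\le\rho$, Taylor's theorem and (1) give

$$
L_{\mathbf z}(\boldsymbol\beta_s^*+\mathbf v)-L_{\mathbf z}(\boldsymbol\beta_s^*)\ge\tfrac12nC_{\min}\|\mathbf v\|^2-\|\mathbf X^{\mathrm T}(\mathbf z-\boldsymbol\mu)\|\,\|\mathbf v\|>0.
$$

By convexity along rays, the difference stays positive for $\|\mathbf v\|>\rho$. Hence the minimum over $\mathcal V_s$ is attained, and only in the closed ball of radius $r$ about $\boldsymbol\beta_s^*$. On that ball $L_{\mathbf z}$ is strictly convex. $\square$

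### A.2 Proof of Theorem 1

Put $a_n=B_n\sqrt{pn}$, so that $a_n=o(\xi_n)$. Condition 2 gives $\sum_i\mu_i\le\sqrt{C_2}\,n$, and

$$
\mathrm E\|\mathbf X^{\mathrm T}\boldsymbol\varepsilon\|^2=\sum_i\mathrm{Var}(y_i)\|\mathbf x_i\|^2=O(nB_n^2).
$$

By Markov's inequality, $\sum_iy_i=O_P(n)$ and $\|\mathbf X^{\mathrm T}\boldsymbol\varepsilon\|=O_P(B_n\sqrt n)$. Therefore

$$
r_n:=\frac{2(\|\mathbf X^{\mathrm T}\boldsymbol\varepsilon\|+B_n)}{nC_{\min}}=O_P(B_n/\sqrt n)=o_P(1),
$$

and we may work on the event $\{r_n<\rho\}$.

Since $\mathbf X^{\mathrm T}(\mathbf y-\mathbf e_i-\boldsymbol\mu)=\mathbf X^{\mathrm T}\boldsymbol\varepsilon-\mathbf x_i$, Lemma 2 applies with $r=r_n$ to $\mathbf y$ and to every $\mathbf y-\mathbf e_i$. All fits of model $s$ thus exist and lie within $r_n$ of $\boldsymbol\beta_s^*$. By Condition 3, for all $s$ and $i$,

$$
|\mathbf x_i^{\mathrm T}(\widehat{\boldsymbol\beta}_s-\boldsymbol\beta_s^*)|,\ \ |\mathbf x_i^{\mathrm T}(\widehat{\boldsymbol\beta}_s^{(i)}-\boldsymbol\beta_s^*)|\ \le\ \delta_n:=C_3\sqrt p\,r_n=O_P(a_n/n). \tag{A.1}
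$$

First, we bound the excess loss. We have $|k_s|\le2\delta_n\sum_iy_i$ by (A.1), and $\|\widehat{\boldsymbol\beta}_s\|\le C_5\sqrt p+\rho$. So (4) gives

$$
0\le\mathrm{KL}(\widehat{\mathbf w})-\inf_{\mathbf w}\mathrm{KL}(\mathbf w)\le4\delta_n\sum_iy_i+2(C_5\sqrt p+\rho)\|\mathbf X^{\mathrm T}\boldsymbol\varepsilon\|=O_P(a_n). \tag{A.2}
$$

Next, we bound the best loss from below. Fix $\mathbf w$, and write $\eta_i=\mathbf x_i^{\mathrm T}\boldsymbol\beta^*(\mathbf w)$ and $h_i=\mathbf x_i^{\mathrm T}\widehat{\boldsymbol\beta}(\mathbf w)-\eta_i$. Then $|h_i|\le\delta_n$ by (A.1), and $\sum_ie^{\eta_i}\le C_4n$ by Jensen's inequality and Condition 3. From $e^{h}\ge1+h$,

$$
\mathrm{KL}(\mathbf w)-K\{\boldsymbol\beta^*(\mathbf w)\}=\sum_i\{e^{\eta_i}(e^{h_i}-1)-\mu_ih_i\}\ge\sum_i(e^{\eta_i}-\mu_i)h_i\ge-(C_4+\sqrt{C_2})\,n\delta_n.
$$

The last bound is free of $\mathbf w$, so

$$
\inf_{\mathbf w}\mathrm{KL}(\mathbf w)\ge\xi_n-O_P(a_n)=\xi_n\{1-o_P(1)\}. \tag{A.3}
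$$

Dividing (A.2) by (A.3) proves the theorem. $\square$

### A.3 Proof of Theorem 2

The derivation of (A.1) used only Conditions 1–4 and $B_n^2/n\to0$, which follows from Condition 7. That condition also gives $\delta_n=o_P(1)$. We work on the event $\{r_n<\rho,\ \delta_n\le1\}$.

We first sharpen the bound on $k_s$. For $y_i\ge1$, subtracting the likelihood equations of $\widehat{\boldsymbol\beta}_s$ and $\widehat{\boldsymbol\beta}_s^{(i)}$ gives $\mathbf x_{(s),i}=nJ\mathbf d$. Here $\mathbf d$ collects the model-$s$ coordinates of $\widehat{\boldsymbol\beta}_s-\widehat{\boldsymbol\beta}_s^{(i)}$, and $J$ is the average of $I_{(s)}$ over the segment joining the two fits. This segment lies in the ball of Condition 4, so

$$
\mathbf x_i^{\mathrm T}(\widehat{\boldsymbol\beta}_s-\widehat{\boldsymbol\beta}_s^{(i)})=n^{-1}\mathbf x_{(s),i}^{\mathrm T}J^{-1}\mathbf x_{(s),i}\in\left[0,\frac{C_3^2p}{nC_{\min}}\right].
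$$

Hence every $k_s$ is nonnegative and $\max_sk_s=O_P(p)$.

Let $s_0$ be a correct model. Comparing $\widehat{\mathbf w}$ in (3) with the vector that puts all weight on $s_0$, we obtain

$$
L_{\mathbf y}\{\widehat{\boldsymbol\beta}(\widehat{\mathbf w})\}\le L_{\mathbf y}(\widehat{\boldsymbol\beta}_{s_0})+k_{s_0}\le L_{\mathbf y}(\boldsymbol\beta_{\mathrm{true}})+k_{s_0}.
$$

With $\mathbf u=\mathbf X\{\widehat{\boldsymbol\beta}(\widehat{\mathbf w})-\boldsymbol\beta_{\mathrm{true}}\}$, this says that

$$
\sum_i\mu_i(e^{u_i}-1-u_i)\le\boldsymbol\varepsilon^{\mathrm T}\mathbf u+k_{s_0}. \tag{A.4}
$$

By Condition 6 and (A.1), both $\mathbf x_i^{\mathrm T}\boldsymbol\beta_{\mathrm{true}}$ and $\mathbf x_i^{\mathrm T}\widehat{\boldsymbol\beta}(\widehat{\mathbf w})$ are at least $-C_6-1$. By Taylor's theorem, the left side of (A.4) is therefore at least $\tfrac12e^{-C_6-1}\|\mathbf u\|^2$.

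Let $P$ be the orthogonal projection onto the column space of $\mathbf X$. Then $\boldsymbol\varepsilon^{\mathrm T}\mathbf u\le\|P\boldsymbol\varepsilon\|\,\|\mathbf u\|$, and $\mathrm E\|P\boldsymbol\varepsilon\|^2=\sum_iP_{ii}\mu_i\le e^{C_6}p$. Thus (A.4) gives

$$
\|\mathbf u\|^2\le O_P(\sqrt p)\,\|\mathbf u\|+O_P(p),
$$

whence $\|\mathbf u\|=O_P(\sqrt p)$. The theorem follows from $\|\mathbf u\|^2\ge c_0n\|\widehat{\boldsymbol\beta}(\widehat{\mathbf w})-\boldsymbol\beta_{\mathrm{true}}\|^2$. $\square$
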